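# On the Curvature of Sets with Upper and Lower Bounds in Dual Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a sensitivity analysis for elliptic variational inequalities of the second kind in regular Dirichlet spaces that needs neither polyhedricity nor assumptions on the active set. The solution map is directionally differentiable at a given datum if and only if it has both one-sided derivatives along a single strictly positive direction. These determine the entire derivative through two explicit measures. In particular, the map is Gâteaux differentiable at almost every point of every Lipschitz load path with strictly positive velocity. For problems with an $L^1$-norm, directional differentiability at all data is equivalent to the polyhedricity of $L^\infty(X,[-1,1])$ in the dual space. For $(-\Delta)^s$, $0<s<1$, it holds at all bounded data if and only if $s>1/2$. It thus fails for the scalar Tresca friction problem.

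**MSC:** 35B30, 47J22, 49K40, 31C25

## 1 Introduction

The sensitivity analysis of obstacle problems rests on a single theorem: sets with pointwise bounds in a Dirichlet space $V\subset L^2(X,\mu)$ are polyhedric, so the associated solution maps are directionally differentiable, see [Mignot, 1976; Haraux, 1977]. Variational inequalities of the second kind have no such theory. If the non-smooth term is an $L^1$-norm, dualization leads to a projection onto
$$M:=\{p\in L^\infty(X,\mu)\mid -1\le p\le 1\ \ \mu\text{-a.e.}\}\subset V^\star ,$$
and [Christof and Wachsmuth, 2017] showed that this set is typically non-polyhedric. Their result rules out a method of proof. It leaves open when the solution map is differentiable, and how the curvature of $M$ enters the derivative.

The answers known to us are of two kinds. Abstractly, directional differentiability is equivalent to second-order epi-differentiability, see [Do, 1992; Christof and Wachsmuth, 2020]. For concrete problems, differentiability has been obtained under hypotheses on the unknown solution, such as regularity of its zero set or epi-differentiability itself. We refer to [De los Reyes and Meyer, 2016; Hintermüller and Surowiec, 2018; Christof, 2018; Christof and Meyer, 2019] for $H_0^1(\Omega)$, and to [Sokołowski and Zolésio, 1992; Adly et al., 2022; Bourdin et al., 2022] for friction problems.

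Our aim is to answer both questions in the generality of Mignot's theorem, and to decide in which fractional Sobolev spaces boundedness of the datum can replace all structural hypotheses. The paper is organized as follows.

Section 2 fixes the setting and recalls the link between differentiability and curvature.

Section 3 treats arbitrary regular Dirichlet spaces and arbitrary convex pointwise non-smooth terms. Its main result, Theorem 3.3, states that the solution map $S$ is directionally differentiable at $f$ as soon as the curve $\tau\mapsto S(f+\tau e)$ has one-sided derivatives at zero for one strictly positive $e$. It also gives a formula for $S'(f;\cdot)$. Hence, for *every* $f\in V^\star$, the map $S$ is Gâteaux differentiable at $f+\tau e$ for almost all $\tau$ (Corollary 3.4). Infinite-dimensional Rademacher theorems give no such information on a prescribed line. We then prove that, for the $L^1$-norm, the polyhedricity of $M$ is necessary for differentiability at all data, and we characterize it (Theorem 3.7).

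Section 4 concerns $(-\Delta)^s$ with bounded data. For $s>1/2$ we prove directional differentiability with no assumption on the zero set or on the boundary of the domain, and we compute the derivative. For $s\le1/2$ we show that even weak directional differentiability fails (Theorem 4.1).

Section 5 discusses the consequences for optimal control and frictional contact.

## 2 Motivation

We consider the problem
$$\text{Find } y\in V:\qquad \langle Ay-f,v-y\rangle+j(v)-j(y)\ge0\qquad\forall v\in V,\tag{1}$$
where $f\in V^\star$. We write $v^\pm:=\max(\pm v,0)$ and assume the following.

(i) $V\subset L^2(X,\mu)$ is a regular Dirichlet space with scalar product $\mathcal E_1$, norm $\|\cdot\|$ and capacity $\operatorname{cap}$, as in [Fukushima et al., 2011]. Here $X$ is a locally compact separable metric space and $\mu$ is a Radon measure with full support.

(ii) $A:V\to V^\star$ is linear and bounded, and $\langle Av,v\rangle\ge c\|v\|^2$ with some $c>0$.

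(iii) $A$ is T-monotone, i.e., $\langle Av^-,v^+\rangle\le0$ for all $v\in V$. Thus $\langle Av,v^+\rangle\ge c\|v^+\|^2$.

(iv) $j:V\to(-\infty,\infty]$ is *pointwise convex*. By this we mean that $j$ is proper, convex and lower semicontinuous, and that
$$j(u-\phi)+j(v+\phi)\le j(u)+j(v)\qquad\text{for all }u,v,\phi\in V\text{ with }0\le\phi\le(u-v)^+ .\tag{2}$$

Convex functions of one variable satisfy (2). Hence so does $j(v)=\int\psi(x,v)\,\mathrm dm$ if $\psi(x,\cdot)$ is convex with values in $[0,\infty]$ and $m$ charges no set of capacity zero. This covers $L^1$-norms, boundary friction, obstacles, and sums of such terms. Inserting the subgradient inequalities into (2) gives
$$\langle\xi-\zeta,\phi\rangle\ge0\qquad\text{if }\xi\in\partial j(u),\ \zeta\in\partial j(v),\ 0\le\phi\le k(u-v)^+\text{ for some }k>0.\tag{3}$$

We use the following standard facts, see [Fukushima et al., 2011, Sections 1.4 and 2.2].

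- It holds that $\||v|\|\le\|v\|$, and $\min(v^+,h)\to0$ in $V$ as $h\searrow0$.
- A sequence that is bounded in $V$ and converges in $L^2$ converges weakly in $V$.
- For a compact subset of an open set, there is a cut-off function in $V\cap C_c(X)$.
- Every nonnegative element of $V^\star$ is a Radon measure that acts by integration of quasi-continuous representatives.

Problem (1) has a unique solution $S_j(f)$, and $T_j(f):=f-AS_j(f)$ belongs to $\partial j(S_j(f))$. Both maps are Lipschitz continuous with constants independent of $j$. We write $S:=S_j$ and call $S$ *directionally differentiable* at $f$ if
$$S'(f;g):=\lim_{t\searrow0}\frac{S(f+tg)-S(f)}t$$
exists strongly in $V$ for all $g\in V^\star$. By Lipschitz continuity, this is then a Hadamard derivative. For $y:=S(f)$ and $q:=T_j(f)$, the functional
$$Q_t(z):=\frac{j(y+tz)-j(y)-t\langle q,z\rangle}{t^2}$$
is again pointwise convex, and
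$$\frac{S(f+tg)-S(f)}{t}=S_{Q_t}(g).\tag{4}$$

The next result is known and requires neither (iii) nor (2).

**Theorem 2.1** ([Do, 1992], [Christof and Wachsmuth, 2020, Theorem 4.1]). *The map $S$ is directionally differentiable at $f$ if and only if $Q_t$ has a Mosco limit $Q$ as $t\searrow0$. In this case $S'(f;\cdot)=S_Q$.*

Mosco convergence means that two conditions hold for every sequence $t_n\searrow0$. First, $z_n\rightharpoonup z$ implies $\liminf Q_{t_n}(z_n)\ge Q(z)$. Second, every $z$ is the strong limit of a sequence with $\limsup Q_{t_n}(z_n)\le Q(z)$.

Suppose that $V$ embeds continuously and densely into $L^1(X,\mu)$ and that $j=\|\cdot\|_{L^1}$. Then $\partial j(0)=M$. We denote the radial, tangent and normal cones to $M$ at $q$ by $\mathcal R_M(q):=\mathbb R^+(M-q)$, $\mathcal T_M(q):=\overline{\mathcal R_M(q)}$ and
$$\mathcal N_M(q):=\mathcal T_M(q)^\circ=\{v\in V\mid qv=|v|\ \ \mu\text{-a.e.}\}.$$
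The set $M$ is *polyhedric* if $\mathcal T_M(q)\cap y^\perp=\overline{\mathcal R_M(q)\cap y^\perp}$ for all $q\in M$ and $y\in\mathcal N_M(q)$. Wherever this identity holds, $S$ is directionally differentiable and $Q$ is the indicator function of
$$\big(\mathcal T_M(q)\cap y^\perp\big)^\circ=\overline{\mathcal N_M(q)+\mathbb Ry},\tag{5}$$
see [Christof and Wachsmuth, 2017, Theorem 2.3]. Finite positive values of $Q$ therefore express the curvature of $M$. Our task is to decide when $Q$ exists and to compute it.

## 3 Curvature in the dual of a Dirichlet space

### 3.1 One direction determines all others

We call $e\in V^\star$ *strictly positive* if $\langle e,v\rangle>0$ for all $v\ge0$ with $v\neq0$. Any a.e. positive function in $L^2(X,\mu)$ is an example. We first need a comparison principle of Lewy–Stampacchia type.

**Lemma 3.1.** *If $J$ is pointwise convex and $f_1\le f_2$, then $S_J(f_1)\le S_J(f_2)$ and $T_J(f_1)\le T_J(f_2)$.*

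*Proof.* Put $u:=S_J(f_2)-S_J(f_1)$ and $\xi:=T_J(f_2)-T_J(f_1)$, so that $\xi\ge-Au$. By (3),
$$c\|u^-\|^2\le\langle -Au,u^-\rangle\le\langle\xi,u^-\rangle\le0 .$$
Thus $u\ge0$. Now let $\phi\ge0$, $k>0$ and $p:=(\phi-ku)^+$. Since $0\le\phi-p\le ku$, (3) yields
$$\langle\xi,\phi\rangle\ge\langle\xi,p\rangle\ge-\langle Au,p\rangle=\frac{\langle A(\phi-ku),p\rangle-\langle A\phi,p\rangle}{k}\ge\frac{c\|p\|^2-\|A\phi\|_{V^\star}\|p\|}{k}\ge-\frac{\|A\phi\|_{V^\star}^2}{4ck}.$$
Letting $k\to\infty$ gives $\xi\ge0$. ∎

For linear Dirichlet problems on varying domains, convergence for the right-hand side $1$ implies convergence for all right-hand sides, see [Šverák, 1993; Dal Maso and Garroni, 1994]. The next proposition is a nonlinear version of this principle whose proof uses only the order structure. Comparing with a one-parameter family of special solutions is also the idea behind the adapted entropies of [Audusse and Perthame, 2005].

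**Proposition 3.2.** *Let $J_n$ and $J$ be pointwise convex, and let $e$ be strictly positive. If $S_{J_n}(\lambda e)\to S_J(\lambda e)$ in $V$ for all $\lambda\in\mathbb R$, then $S_{J_n}(g)\to S_J(g)$ in $V$ for all $g\in V^\star$.*

*Proof.* Suppose first that $-Le\le g\le Le$ for some $L>0$. Fix $N\in\mathbb N$, put $\lambda_k:=-L+2Lk/N$ for $k=0,\dots,N$, and define
$$z:=S_J(g),\qquad\xi:=T_J(g),\qquad a_k:=S_J(\lambda_ke),\qquad\zeta_k:=T_J(\lambda_ke).$$
A superscript $n$ denotes the same quantities for $J_n$. Then $z^n$ and $\xi^n$ are bounded, $\zeta^n_k\to\zeta_k$ in $V^\star$, and
$$r^n:=\sum_{k=0}^N|a_k^n-a_k|\to0\quad\text{in }V.$$
By Lemma 3.1, $a_k$ and $\zeta_k$ increase with $k$. Moreover, $a_0\le z$, $z^n\le a_N^n$, $\zeta_0\le\xi$ and $\zeta_0^n\le\xi^n$.

We cut $(z^n-z)^+$ into the slices
$$\phi_k^n:=\big(\min(z^n,a_{k+1})-\max(z,a_k^n)\big)^+,\qquad k=0,\dots,N-1,$$
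which are bounded in $V$. Since $\phi_k^n\le(z^n-a_k^n)^+$ and $\phi_k^n\le(a_{k+1}-z)^+$, property (3) for $J_n$ and for $J$ gives
$$\langle\xi^n-\zeta_k^n,\phi_k^n\rangle\ge0,\qquad\langle\zeta_{k+1}-\xi,\phi_k^n\rangle\ge0.$$
We add these inequalities and use $\zeta_{k+1}-\zeta_k\ge0$ and $\phi_k^n\le a_{k+1}-a_k+r^n$. As $n\to\infty$, we obtain
$$\langle\xi-\xi^n,\phi_k^n\rangle\le\langle\zeta_{k+1}-\zeta_k^n,\phi_k^n\rangle\le\langle\zeta_{k+1}-\zeta_k,a_{k+1}-a_k\rangle+o(1)\le\frac{C}{N^2}+o(1).\tag{6}$$
The last step uses the Lipschitz continuity of $S_J$ and $T_J$, and $C$ is independent of $N$.

Consider the remainder $\psi^n:=(z^n-z)^+-\sum_k\phi_k^n$. Replacing $a_k^n$ by $a_k$ changes $\phi_k^n$ by at most $|a_k^n-a_k|$. After this replacement the slices add up to $(\min(z^n,a_N)-z)^+$, which differs from $(z^n-z)^+$ by at most $|a_N^n-a_N|$. Hence $|\psi^n|\le r^n$. Since $\psi^n$ is bounded in $V$,
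$$|\langle\xi-\xi^n,\psi^n\rangle|\le\langle\xi-\zeta_0,r^n\rangle+\langle\xi^n-\zeta_0^n,r^n\rangle+\|\zeta_0-\zeta_0^n\|_{V^\star}\|\psi^n\|\to0.$$
Together with (6) and $A(z^n-z)=\xi-\xi^n$, this yields
$$\limsup_{n\to\infty}c\|(z^n-z)^+\|^2\le\limsup_{n\to\infty}\,\langle\xi-\xi^n,(z^n-z)^+\rangle\le\frac CN .$$
As $N$ is arbitrary, $(z^n-z)^+\to0$. The same argument for $J_n(-\,\cdot)$, $J(-\,\cdot)$ and $-g$ gives $(z^n-z)^-\to0$.

Finally, $v\mapsto\langle e,|v|\rangle$ is a continuous norm on $V$. By the Hahn–Banach theorem, the functionals dominated by this norm separate the points of $V$, and each of them lies between $-e$ and $e$. The functionals $g$ treated above thus form a dense subspace of $V^\star$. The uniform Lipschitz continuity of the solution maps completes the proof. ∎

We can now prove the main result of this section.

**Theorem 3.3.** *Let $f\in V^\star$ and let $e\in V^\star$ be strictly positive. Then $S$ is directionally differentiable at $f$ if and only if the two limits*
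$$w_+:=\lim_{t\searrow0}\frac{S(f+te)-S(f)}{t},\qquad w_-:=\lim_{t\searrow0}\frac{S(f)-S(f-te)}{t}$$
*exist in $V$. In this case $w_\pm\ge0$, the functionals $\nu_\pm:=e-Aw_\pm$ are nonnegative Radon measures, and $\delta=S'(f;g)$ is the unique solution of*
$$\langle A\delta-g,z-\delta\rangle+Q(z)-Q(\delta)\ge0\qquad\forall z\in V,\tag{7}$$
*where, with $0/0:=0$ and $a/0:=\infty$ for $a>0$,*
$$Q(z)=\frac12\int_X\frac{(z^+)^2}{w_+}\,\mathrm d\nu_++\frac12\int_X\frac{(z^-)^2}{w_-}\,\mathrm d\nu_-.\tag{8}$$
*Moreover, $S'(f;\cdot)$ is linear if and only if $w_+=w_-$.*

*Proof.* Necessity is clear, so suppose that $w_\pm$ exist. Lemma 3.1 gives $w_\pm\ge0$ and $\nu_\pm\ge0$. By Tonelli's theorem, the functional (8) can be written as
$$Q(z)=\int_0^\infty\langle\nu_+,(z-\sigma w_+)^+\rangle+\langle\nu_-,(-z-\sigma w_-)^+\rangle\,\mathrm d\sigma .$$
For each $\sigma$, the integrand is nonnegative, convex and continuous in $z$, and it satisfies (2). By Fatou's lemma and $Q(0)=0$, the functional $Q$ is pointwise convex. For $\lambda\ge0$ and all $z\in V$,
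$$Q(z)\ge\int_0^\lambda\langle\nu_+,z-\sigma w_+\rangle\,\mathrm d\sigma=\lambda\langle\nu_+,z\rangle-\frac{\lambda^2}2\langle\nu_+,w_+\rangle ,$$
with equality at $z=\lambda w_+$. Hence $\lambda\nu_+\in\partial Q(\lambda w_+)$, which means that $S_Q(\lambda e)=\lambda w_+$. Likewise, $S_Q(-\lambda e)=-\lambda w_-$.

In view of (4), we have shown that $S_{Q_t}(\lambda e)\to S_Q(\lambda e)$ for all $\lambda\in\mathbb R$. Proposition 3.2 gives $S_{Q_t}(g)\to S_Q(g)$ for all $g\in V^\star$. This proves the differentiability and (7). If $w_+=w_-$, then $\nu_+=\nu_-$, so $Q$ is a quadratic form on a linear subspace and $S_Q$ is linear. The converse is obvious. ∎

Measures of the form $\nu/w$ are familiar from [Dal Maso and Garroni, 1994]. Capacitary measures also describe the generalized derivatives of the obstacle problem, see [Rauls and Wachsmuth, 2020].

**Corollary 3.4.** *Let $\tau\mapsto f_\tau\in V^\star$ be Lipschitz continuous on an interval, with $\dot f_\tau$ strictly positive for a.e. $\tau$. Then $S:V^\star\to V$ is Gâteaux differentiable at $f_\tau$ for a.e. $\tau$. In particular, this applies to $f_\tau=f+\tau e$ for every $f\in V^\star$ and every strictly positive $e$.*

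*Proof.* Lipschitz curves in Hilbert spaces are differentiable almost everywhere. Suppose that both $f_\tau$ and $S(f_\tau)$ are differentiable at $\tau$. Since $S$ is Lipschitz, the limits $w_\pm$ for the direction $\dot f_\tau$ exist, and both equal $\frac{\mathrm d}{\mathrm d\tau}S(f_\tau)$. Now apply Theorem 3.3. ∎

The form of the derivative does not depend on a maximum principle for $A$.

**Corollary 3.5.** *Drop assumption (iii), and let $A_0v:=\mathcal E_1(v,\cdot)$. Then $S$ is directionally differentiable at $f$ if and only if the limits $w_\pm$ exist for the problem with operator $A_0$ and datum $A_0y+q$. In this case (7) and (8) hold with $\nu_\pm:=e-A_0w_\pm$.*

*Proof.* Both problems have the same pair $(y,q)$ and thus the same $Q_t$. The operator $A_0$ is T-monotone, so the equivalence follows from Theorems 2.1 and 3.3. The Mosco limit of $Q_t$ and the functional (8) have the same solution map for $A_0$, and hence the same subdifferential. Both vanish at zero, so they coincide. ∎

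### 3.2 The necessity of polyhedricity

From now on, $V$ embeds continuously and densely into $L^1(X,\mu)$ and $j=\|\cdot\|_{L^1}$. Then
$$Q_t(z)=\frac1{t^2}\int_X|y+tz|-q\,(y+tz)\,\mathrm d\mu .\tag{9}$$
We construct points at which $M$ looks almost flat on one sequence of scales and curved on another. An oscillation between scales also underlies the planar counterexample of [Shapiro, 1994].

For the next lemma, let $A$ be symmetric and let $V$ be normed by $\|v\|^2=\langle Av,v\rangle$. Fix $K\ge1$ and $u\in V$ with $0\le u\le1$. We call $b\in V$ a *$\gamma$-bump* if the following two conditions hold.

(a) $\mu(\{b>0\})\le\gamma$ and $\limsup_{t\searrow0}\mu(\{0<b<t\})/t<\gamma$.

(b) There is a bounded probability density $\rho$ with $\|\rho\|_{V^\star}\le K$ such that $u=1$ and $0<b\le1/(2\|\rho\|_{L^\infty})$ on $\{\rho>0\}$.

**Lemma 3.6.** *Suppose that one can successively choose $\gamma_k$-bumps $b_k$ with pairwise disjoint supports and $\sum_k\|b_k\|<\infty$, where $\gamma_k>0$ may be prescribed arbitrarily once $b_1,\dots,b_{k-1}$ are known. Put*
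$$y:=\sum_kb_k,\qquad q:=2\chi_{\{y>0\}}-1,\qquad f:=Ay+q,\qquad g:=-Au.$$
*Then, for a suitable choice of the $\gamma_k$, the function $t\mapsto\langle g,S(f+tg)\rangle$ has no right derivative at zero.*

*Proof.* Since $q\in\partial j(y)$, we have $y=S(f)$. The convex function
$$\Phi(h):=\max_{v\in V}\Big(\langle h,v\rangle-\tfrac12\|v\|^2-j(v)\Big)$$
has gradient $S$. Substituting $v=y+tz$ in $\Phi(f+tg)$ gives
$$\frac1{t^2}\int_0^t\langle g,S(f+\tau g)-y\rangle\,\mathrm d\tau=\frac12\|u\|^2-m(t),\qquad m(t):=\min_{z\in V}\Big(\frac12\|z+u\|^2+Q_t(z)\Big).$$
It therefore suffices to show that $m(t)$ has no limit as $t\searrow0$.

Set $\sigma_0:=1$ and prescribe $\gamma_k:=2^{-k-5}K^{-2}\sigma_{k-1}$. After $b_k$ is chosen, use (a) to pick $\sigma_k\in(0,\sigma_{k-1}/2)$ with $\mu(\{0<b_l<\sigma_k\})\le\gamma_l\sigma_k$ for all $l\le k$. By (9),
$$m(\sigma_k)\le Q_{\sigma_k}(-u)\le\frac{2\mu(\{0<y<\sigma_k\})}{\sigma_k}\le2\sum_{l\le k}\gamma_l+\frac2{\sigma_k}\sum_{l>k}\gamma_l\le\frac1{16K^2}.$$
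Next, let $\rho_k$ be the density from (b) and put $t_k:=1/\|\rho_k\|_{L^\infty}$. Then $t_k\le\gamma_k\to0$ and $q-t_k\rho_k\in M$. Estimating $|y+t_kz|\ge(q-t_k\rho_k)(y+t_kz)$ in (9) gives
$$Q_{t_k}(z)\ge-\int_X\rho_kz\,\mathrm d\mu-\frac1{t_k}\int_X\rho_ky\,\mathrm d\mu\ge\frac12-K\|z+u\| .$$
Hence $m(t_k)\ge\min_{r\ge0}\big(\frac12r^2+(\frac12-Kr)^+\big)=1/(8K^2)$. ∎

**Theorem 3.7.** *Let $A$ be linear, bounded and coercive. The following statements are equivalent.*

*(i) $M$ is polyhedric in $V^\star$.*

*(ii) $S$ is directionally differentiable at every $f\in V^\star$.*

*(iii) If open sets $G_n$ lie in a common compact set and $\mu(G_n)\to0$, then $\operatorname{cap}(G_n)\to0$.*

*Proof.* The implication (i) ⇒ (ii) was recalled in Section 2.

(iii) ⇒ (i). Let $q\in M$, $y\in\mathcal N_M(q)$ and $z\in(\mathcal R_M(q)\cap y^\perp)^\circ$. By the bipolar theorem, it suffices to show that $z$ lies in the weakly closed cone (5). Testing with $\chi_{\{y=0\}}(\operatorname{sign}z-q)$ gives $|z|=qz$ a.e. on $\{y=0\}$, and we use only this property of $z$.

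The property is inherited by $\max(-|\varphi|,\min(z,|\varphi|))$ for $\varphi\in V\cap C_c(X)$, and these functions converge weakly to $z$ as $\varphi\to z$. After scaling, we may thus assume that $z$ has compact support and $|z|\le1$. The measure of $\{0<|y|<1/k\}\cap\operatorname{supp}z$ tends to zero. By outer regularity and (iii), there are $v_k\ge0$ with $v_k\ge1$ a.e. on this set and $v_k\to0$ in $V$. Put
$$z_k:=(z^+-v_k)^+-(z^--v_k)^+ .$$
Then $z_k\rightharpoonup z$. Distinguishing the cases $y=0$, $0<|y|<1/k$ and $|y|\ge1/k$ shows that $z_k+ky\in\mathcal N_M(q)$. This proves (i).

(ii) ⇒ (iii). By Theorem 2.1, statement (ii) does not depend on $A$, so we take $A=A_0$. Suppose that (iii) fails. Then there are $K\ge1$, a compact set $X_0$, and open sets $G_n\subset X_0$ with $\mu(G_n)\to0$ and $\operatorname{cap}(G_n)>4/K^2$.

Each $G_n$ carries a bounded probability density $\pi_n$ with $\|\pi_n\|_{V^\star}\le K/2$. Otherwise, we could separate the convex set of these densities from the ball of radius $K/2$. This would give a $v$ with $\|v\|=1$ and $v\ge K/2$ a.e. on $G_n$, contradicting the capacity bound. Along a subsequence, $\pi_n\mu$ converges weakly to a probability measure $\pi$ on $X_0$. Let $N$ be a $\mu$-null Borel set that carries the singular part of $\pi$. Fix $u\in V$ with $0\le u\le1$ and $u=1$ on $X_0$.

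We verify the hypothesis of Lemma 3.6. Assume that the union $F$ of the supports of $b_1,\dots,b_{k-1}$ is compact with $\pi(F)<1/4$, and put $\varepsilon:=\min(\gamma_k,1/4-\pi(F))$. For large $n$,
$$\int_F\pi_n\,\mathrm d\mu<\frac14\qquad\text{and}\qquad(\mu+\pi)(G_n\setminus N)<\varepsilon.$$
Choose a compact set $X_1\subset G_n\setminus(F\cup N)$ with $\int_{X_1}\pi_n\,\mathrm d\mu\ge1/2$, and let $\rho$ be the normalized restriction of $\pi_n$ to $X_1$. Since $0\le\rho\le2\pi_n$, we have $\|\rho\|_{V^\star}\le K$.

Choose $v\in V\cap C_c(X)$ with $0\le v\le1$, $v=1$ on $X_1$, $\operatorname{supp}v\cap F=\emptyset$ and $(\mu+\pi)(\operatorname{supp}v)<\varepsilon$. The monotone function $a\mapsto\mu(\{v>a\})$ has a finite derivative $-D$ at some $a\in(0,1)$. Set
$$b_k:=\Lambda\min\big((v-a)^+,h\big),\qquad\Lambda>D/\gamma_k .$$
Then (a) holds for every $h>0$. For small $h$, we also have (b) and $\|b_k\|\le2^{-k}$. Since $\pi(F\cup\operatorname{supp}b_k)<1/4$, the induction continues. Lemma 3.6 now contradicts (ii). ∎

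By Choquet's theorem, a Borel set of measure zero and positive capacity contains a compact set with the same properties, and its neighborhoods violate (iii). The hypothesis under which [Christof and Wachsmuth, 2017, Theorem 3.2] obtain non-polyhedricity therefore produces points of non-differentiability, and their additional assumption on zero sets is not needed. This applies, for example, to $H_0^1(\Omega)$.

## 4 Bounded data in fractional Sobolev spaces

The data constructed in Theorem 3.7 are merely elements of $V^\star$. We now ask whether bounded data behave better.

Let $\Omega\subset\mathbb R^d$ be non-empty, open and bounded, and let $s\in(0,1)$. Let $V$ be the closure of $C_c^\infty(\Omega)$ in $H^s(\mathbb R^d)$, and take $A=(-\Delta)^s$ and $j=\|\cdot\|_{L^1(\Omega)}$. We write $|E|$ for the Lebesgue measure of $E$, and
$$[v]_B^2:=\int_B\int_B\frac{|v(x)-v(\tilde x)|^2}{|x-\tilde x|^{d+2s}}\,\mathrm dx\,\mathrm d\tilde x,\qquad[v]:=[v]_{\mathbb R^d}.$$
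We norm $V$ by $\langle Av,v\rangle^{1/2}$, which is a multiple of $[v]$. The embedding $V\hookrightarrow L^2(\Omega)$ is compact, and the lattice operations are continuous on $V$.

For $s=1/2$, the operator $A$ is the Dirichlet-to-Neumann map of a half-space. Problem (1) is then the scalar Tresca problem for a body that is clamped outside $\Omega$ and has friction bound $1$ and traction $f$ on $\Omega$.

**Theorem 4.1.** *The map $S:V^\star\to V$ is directionally differentiable at every $f\in L^\infty(\Omega)$ if and only if $s>1/2$. More precisely, the following holds.*

*(i) Let $s>1/2$ and $f\in L^\infty(\Omega)$. Then $y=S(f)$ belongs to $C^1(\Omega)$. Define*
$$Z_0:=\{x\in\Omega\mid y=0,\ \nabla y=0\},\qquad Z_1:=\{x\in\Omega\mid y=0,\ \nabla y\ne0\},$$
$$\mathcal K:=\overline{\mathcal N_M(q)+C_c^\infty(\Omega\setminus Z_0)}.$$
*For all $g\in V^\star$, the derivative $S'(f;g)$ exists and solves (7) with*
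$$Q(z)=\int_{Z_1}\frac{z^2}{|\nabla y|}\,\mathrm d\mathcal H^{d-1}\quad\text{for }z\in\mathcal K,\qquad Q(z)=\infty\quad\text{for }z\notin\mathcal K.\tag{10}$$

*(ii) Let $s\le1/2$ and $\varepsilon>0$. There are $f$ with $\|f\|_{L^\infty}\le1+\varepsilon$ and $g\in C^\infty(\overline\Omega)$ such that $t\mapsto\int_\Omega g\,S(f+tg)\,\mathrm dx$ has no right derivative at zero.*

*(iii) If $s>1/2$ and $d\ge2$, the same failure occurs for some $f\in\bigcap_{p<\infty}L^p(\Omega)$.*

The surface integral in (10) has the form found for $H_0^1(\Omega)$, under structural assumptions, in [Christof and Meyer, 2019]. The difficulty here is the set $Z_0$, about which nothing is assumed. The bound in (ii) is optimal: if $\|f\|_{L^\infty}\le1$, then $y=0$ and the polyhedricity condition holds trivially.

### 4.1 Spaces of order greater than one half

Throughout this subsection, $s>1/2$ and $\alpha:=2s-1$. We begin with a localized Gagliardo–Nirenberg inequality. Its proof uses the maximal function in the manner of [Hedberg, 1972].

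**Lemma 4.2.** *Let $\theta\in H^s(\mathbb R^d)$ have compact support and satisfy $0\le\theta\le1$. Let $\Psi:\mathbb R^d\to[0,1]$ be Lipschitz continuous. Then*
$$[\theta\Psi]^2\le C(d,s)\Big([\theta]^2+\int_{\{\theta>0\}}|\nabla\Psi|^{2s}\,\mathrm dx\Big).$$

*Proof.* Polar coordinates give
$$[v]^2=\frac12\int_{\mathbb S^{d-1}}\int_{\omega^\perp}[v(x+\cdot\,\omega)]_{\mathbb R}^2\,\mathrm dx\,\mathrm d\omega,$$
so it suffices to treat $d=1$. Then $\theta$ is continuous, and $\{\theta>0\}$ is a disjoint union of bounded open intervals $I$. We have
$$|(\theta\Psi)(x)-(\theta\Psi)(\tilde x)|\le|\theta(x)-\theta(\tilde x)|+\theta(x)|\Psi(x)-\Psi(\tilde x)|,$$
and only the last term needs attention.

The pairs with $x\in I$ and $\tilde x\notin I$ contribute at most
$$C\int_I\frac{\theta^2}{\operatorname{dist}(x,\partial I)^{2s}}\,\mathrm dx\le C[\theta]_I^2 .$$
This is the scale-invariant Hardy inequality, which holds on $C_c(I)$ for $s>1/2$ by [Dyda, 2004, Theorem 1.1]. We apply it to $(\theta-\varepsilon)^+$ and let $\varepsilon\searrow0$. The sum over all $I$ is at most $C[\theta]^2$.

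If $x$ and $\tilde x$ lie in the same interval, then $|\Psi(x)-\Psi(\tilde x)|\le\min(1,|x-\tilde x|\,m(x))$, where $m$ is the uncentered maximal function of $|\Psi'|\chi_{\{\theta>0\}}$. These pairs contribute at most
$$\int_{\mathbb R}\int_{\mathbb R}\frac{\min(1,|h|\,m(x))^2}{|h|^{1+2s}}\,\mathrm dh\,\mathrm dx=C\int_{\mathbb R}m^{2s}\,\mathrm dx\le C\int_{\{\theta>0\}}|\Psi'|^{2s}\,\mathrm dx,$$
by the maximal theorem with exponent $2s>1$. ∎

The next lemma is the core of the argument. It removes a function from the positive phase of $y$ without changing it near $Z_0$, at a cost that $Q_t$ controls.

**Lemma 4.3.** *Let $y\in C_c^1(\mathbb R^d)$ have an $\alpha$-Hölder continuous gradient. There is a constant $C$ with the following property. For every $\tau>0$ and every $\theta$ as in Lemma 4.2, there exists $v\in H^s(\mathbb R^d)$ such that $0\le v\le\theta$, $v=0$ on $\{y\ge\tau\}$, $v=\theta$ in a neighborhood of $\{y=0,\nabla y=0\}$, and*
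$$[v]^2\le C\Big([\theta]^2+\frac1\tau\big|\{0<y<\tau\}\cap\{\theta>0\}\big|\Big).\tag{11}$$

*Proof.* Dividing $y$ and $\tau$ by a constant, we may assume that the Hölder seminorm of $\nabla y$ is at most one. Define $r(x)\ge0$ by $|\nabla y(x)|=2r(x)^\alpha$. The steep part of the layer is the compact set
$$\Sigma:=\{0\le y\le\tau\}\cap\{r^{2s}\ge3\tau\}.$$

*Step 1: a covering of $\Sigma$.* By the finite Vitali lemma, there are finitely many balls $B_i=B(x_i,r_i)$, with $x_i\in\Sigma$ and $r_i=r(x_i)$, such that the balls $\frac1{12}B_i$ are disjoint and the balls $\frac14B_i$ cover $\Sigma$. On $\overline{B_i}$ we have $r_i^\alpha\le|\nabla y|\le3r_i^\alpha$. Intersecting balls therefore have comparable radii, and the overlap of the $B_i$ is bounded by a constant $C(d,s)$.

*Step 2: an estimate on each ball.* We claim that
$$r_i^{-2s}\int_{B_i}\theta^2\,\mathrm dx\le C\Big([\theta]_{B_i}^2+\frac1\tau\int_{B_i\cap\{0<y<\tau\}}\theta^2\,\mathrm dx\Big).\tag{12}$$
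Drop the index $i$, and choose coordinates $x=(x',x_d)$ in which the center is $0$ and $\nabla y(0)=2r^\alpha e_d$. In $B$ we have $r^\alpha\le\partial_dy\le3r^\alpha$ and $|\nabla_{x'}y|\le r^\alpha$. For $|x'|<r/8$, it follows that
$$y(x',r/2)\ge\tfrac38r^{2s}>\tau,\qquad y(x',-r/2)\le\tau-\tfrac38r^{2s}<0 .$$
Thus every vertical section of
$$L:=\{|x'|<r/8,\ |x_d|<r/2,\ 0<y<\tau\}$$
has length between $\tau r^{-\alpha}/3$ and $\tau r^{-\alpha}$. In particular, $|L|\ge\tau r^{d-2s}/C$.

Let $\bar\theta$ be the mean of $\theta$ on $B$. We use the embedding $H^s(\mathbb R^d)\hookrightarrow L^2(\mathbb R^{d-1};L^\infty(\mathbb R))$, together with an extension operator and Poincaré's inequality on the unit ball. After scaling, they give
$$\int_L|\theta-\bar\theta|^2\,\mathrm dx\le\tau r^{-\alpha}\int_{|x'|<r/8}\ \operatorname*{ess\,sup}_{|x_d|<r/2}|\theta-\bar\theta|^2\,\mathrm dx'\le C\tau[\theta]_B^2 .$$
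Hence
$$r^{d-2s}\bar\theta^2\le\frac C\tau|L|\,\bar\theta^2\le C\Big([\theta]_B^2+\frac1\tau\int_L\theta^2\,\mathrm dx\Big).$$
Combined with $r^{-2s}\int_B|\theta-\bar\theta|^2\,\mathrm dx\le C[\theta]_B^2$, this proves (12).

*Step 3: removal of the steep part.* Choose $(4/r_i)$-Lipschitz functions $\eta_i$ with values in $[0,1]$ that equal one on $\frac14B_i$ and vanish outside $\frac12B_i$. Put $\eta:=\max_i\eta_i$, with $\eta:=0$ if $\Sigma$ is empty. Since $\theta\eta=\max_i\theta\eta_i$, the usual cut-off estimate yields
$$[\theta\eta]^2\le\sum_i[\theta\eta_i]^2\le C\sum_i\Big([\theta]_{B_i}^2+r_i^{-2s}\int_{B_i}\theta^2\,\mathrm dx\Big).$$
By (12) and the bounded overlap, $\tilde\theta:=(1-\eta)\theta$ satisfies the bound (11). It vanishes on $\Sigma$.

*Step 4: removal of the rest.* Put $\Psi:=\min(1,(2-2y/\tau)^+)$ and $v:=\tilde\theta\Psi$. The gradient of $\Psi$ vanishes a.e. outside $\{0<y<\tau\}$. On $\{0<y<\tau\}\setminus\Sigma$ we have $r^{2s}<3\tau$, and thus
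$$|\nabla\Psi|^{2s}\le C\tau^{-2s}r^{2s\alpha}\le C\tau^{\alpha-2s}=\frac C\tau .$$
Lemma 4.2, applied to $\tilde\theta$, now gives (11). Clearly $0\le v\le\theta$, and $v=0$ on $\{y\ge\tau\}$. Finally, $v=\theta$ on the open set $\{y<\tau/2\}\setminus\bigcup_i\overline{B_i}$, which contains $\{y=0,\nabla y=0\}$. ∎

*Proof of Theorem 4.1(i).* We have $(-\Delta)^sy=f-q\in L^\infty(\Omega)$, so $y$ is bounded by the weak maximum principle. For $s>1/2$, bounded weak solutions with bounded right-hand side belong to $C^{1,2s-1}_{\rm loc}(\Omega)$, see [Ros-Oton and Serra, 2016, Theorem 1.1(a)]. In particular, $Z_1$ is a $C^1$-hypersurface, on which elements of $V$ have traces.

By Theorem 2.1, we must show that $Q_t$ converges to (10) in the sense of Mosco. Formula (9) reads
$$Q_t(z)=\frac1t\int_{\{y=0\}}|z|-qz\,\mathrm dx+R_t^+(z^-)+R_t^-(z^+),\qquad R_t^\pm(u):=\frac2{t^2}\int_{\{\pm y>0\}}(tu-|y|)^+\,\mathrm dx .\tag{13}$$
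Fix a sequence $t_n\searrow0$.

*Step 1: the regular part.* Let $\varphi\in C_c(\Omega\setminus Z_0)$, $0\le u_n\le\varphi$ and $u_n\rightharpoonup u$ in $V$. We claim that
$$R_{t_n}^\pm(u_n)\to\int_{Z_1}\frac{u^2}{|\nabla y|}\,\mathrm d\mathcal H^{d-1}.\tag{14}$$
For large $n$, the integrand vanishes outside any given neighborhood of the compact set $Z_1\cap\operatorname{supp}\varphi$. We may therefore multiply it by a member $\chi$ of a partition of unity and use a bi-Lipschitz $C^1$-chart $x\mapsto(x',y(x))$. With $\omega:=\chi/|\partial_dy|$ expressed in this chart, the corresponding part of $R_{t_n}^\pm(u_n)$ equals
$$2\int_0^{\max\varphi}\!\!\int\big(u_n(x',\pm t_na)-a\big)^+\omega(x',\pm t_na)\,\mathrm dx'\,\mathrm da .$$
The chart preserves $H^s$. For $1/2<s'<s$, the sequence $u_n$ converges strongly in $H^{s'}$, and $H^{s'}(\mathbb R^d)\hookrightarrow C_b(\mathbb R;L^2(\mathbb R^{d-1}))$. The expression thus tends to $\int u(x',0)^2\omega(x',0)\,\mathrm dx'$. This proves (14).

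*Step 2: the lower bound.* Let $z_n\rightharpoonup z$. After passing to a subsequence, we may assume that $Q_{t_n}(z_n)$ is bounded. By compactness, $z_n\to z$ in $L^2(\Omega)$, so (13) gives
$$|z|=qz\quad\text{a.e. on }\{y=0\}.\tag{15}$$
Apply (14) to $\min(z_n^\mp,\varphi)$ with $0\le\varphi\in C_c^\infty(\Omega\setminus Z_0)$, and let $\varphi$ increase to $\infty$ on $\Omega\setminus Z_0$. This yields
$$\liminf_{n\to\infty}Q_{t_n}(z_n)\ge\int_{Z_1}\frac{z^2}{|\nabla y|}\,\mathrm d\mathcal H^{d-1}.$$

It remains to show that $z\in\mathcal K$. Fix $\varepsilon>0$ and $0\le\varphi\in C_c^\infty(\Omega)$, and put
$$\theta_n:=\min\big((z_n^--2\varepsilon)^+,\varphi\big)\rightharpoonup\theta:=\min\big((z^--2\varepsilon)^+,\varphi\big),\qquad\tau_n:=\varepsilon t_n .$$
On $\{0<y<\tau_n\}\cap\{\theta_n>0\}$ we have $t_nz_n^--y\ge\tau_n$. Hence
$$\frac1{\tau_n}\big|\{0<y<\tau_n\}\cap\{\theta_n>0\}\big|\le\frac{Q_{t_n}(z_n)}{2\varepsilon^2}\le C .$$
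Multiply $y$ by a function in $C_c^\infty(\Omega)$ that equals one near $\operatorname{supp}\varphi$, and apply Lemma 4.3 to a fixed multiple of $\theta_n$. We obtain a bounded sequence $v_n\in V$ such that $0\le v_n\le\theta_n$, $v_n=0$ on $\{y\ge\tau_n\}$, and $\theta_n-v_n$ has compact support in $\Omega\setminus Z_0$.

Along a subsequence, $v_n\rightharpoonup v$. Then $0\le v\le z^-$, and $v=0$ a.e. on $\{y>0\}$. By (15), $q=-1$ a.e. on $\{v>0\}$, so $-v\in\mathcal N_M(q)$. By mollification, $\theta_n-v_n$ lies in the closure of $C_c^\infty(\Omega\setminus Z_0)$, and hence so does $\theta-v$. Therefore
$$-\theta=-v-(\theta-v)\in\mathcal K.$$
Letting $\varepsilon\searrow0$ and $\varphi\to z^-$ gives $-z^-\in\mathcal K$. The same argument for $(-y,-q,-z)$ gives $z^+\in\mathcal K$. Since $\mathcal K$ is a convex cone, $z\in\mathcal K$.

*Step 3: the upper bound.* Let $z\in\mathcal K$. Choose $p_k\in\mathcal N_M(q)$ and $\varphi_k\in C_c^\infty(\Omega\setminus Z_0)$ with $p_k+\varphi_k\to z$. Then
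$$z_k:=\min\big(z^+,(p_k+\varphi_k)^+\big)-\min\big(z^-,(p_k+\varphi_k)^-\big)\to z\quad\text{in }V.$$
Since $|Z_1|=0$, we have $\varphi_k=0$ a.e. on $\{y=0\}$. Hence the first term in (13) vanishes for $z_k$. On $\{\pm y>0\}$ we have $\pm p_k\ge0$, and thus $z_k^\mp\le|\varphi_k|$. We may therefore apply (14) to the constant sequences $\min(z_k^\mp,|\varphi_k|)$, which are bounded by $z^\mp$. This gives $\lim_nQ_{t_n}(z_k)\le Q(z)$ for every $k$. A diagonal sequence completes the proof. ∎

### 4.2 Counterexamples

Let $\Gamma$ be the fundamental solution of $(-\Delta)^s$. It is a positive multiple of $|x|^{2s-d}$ if $d>2s$, and of $-\log|x|$ if $d=2s=1$. We write $B_R$ for the ball of radius $R$ around the origin. For $s\le1/2$, a bounded load can make a solution cross zero with infinite slope.

**Lemma 4.4.** *Let $s\le1/2$. There is a $\phi\in H^s(\mathbb R^d)\cap C_c(B_2)$ such that $\{\phi>0\}=B_1$, $(-\Delta)^s\phi\in L^\infty(\mathbb R^d)$, and $|\{0<\phi<t\}|=o(t)$ as $t\searrow0$.*

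*Proof.* The function $U:=\Gamma*\chi_{B_1}$ is radial, continuous, and smooth off the unit sphere. For $x=\varrho e_1$ with $0<\varrho\ne1$,
$$\partial_1U(x)=-\int_{\mathbb S^{d-1}\cap\{\omega_1>0\}}\big(\Gamma(x-\omega)-\Gamma(x+\omega)\big)\,\omega_1\,\mathrm d\omega<0 .$$
Because $2s\le1$, this integral diverges at $\varrho=1$. By Fatou's lemma, $\partial_1U(\varrho e_1)\to-\infty$ as $\varrho\to1$.

Put $\phi:=\chi\,(U-U(e_1))$, where $0\le\chi\in C_c^\infty(B_2)$ equals one near $\overline{B_1}$. Then $\{\phi>0\}=B_1$ and $|\{0<\phi<t\}|=o(t)$. The function $U-\phi$ is smooth and grows at most logarithmically. Hence
$$(-\Delta)^s\phi=\chi_{B_1}-(-\Delta)^s(U-\phi)$$
is locally bounded. It is $O(|x|^{-d-2s})$ at infinity, since $\phi$ has compact support. It therefore belongs to $L^2\cap L^\infty$, which also gives $\phi\in H^s(\mathbb R^d)$. ∎

*Proof of Theorem 4.1(ii) and (iii).* We use Lemma 3.6. Fix a ball $D$ with $\overline D\subset\Omega$, and fix $u\in C_c^\infty(\Omega)$ with $0\le u\le1$ and $u=1$ on $D$. Then $g=-Au$ is smooth.

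Suppose that $b_1,\dots,b_{k-1}$ have been chosen with compact supports in $D$. Let $D'$ be the complement of these supports in $D$, and assume inductively that $|D'|>|D|/2$. For $h>0$, let $I$ be the set of all $x\in h\mathbb Z^d$ with $x+[-h/2,h/2]^d\subset D'$. Then $h^d\,\#I\to|D'|$ as $h\to0$. For $r\le h/4$, $\lambda>0$ and a profile $\phi\in C_c(B_2)$ with $\{\phi>0\}=B_1$, put
$$E:=\bigcup_{x\in I}B(x,r),\qquad\rho:=\frac{\chi_E}{|E|},\qquad b_k:=\lambda\sum_{x\in I}\phi\Big(\frac{\cdot-x}r\Big).$$
Then $\{b_k>0\}=E$, and $\operatorname{supp}b_k\subset D'$ has measure at most $2^d|E|$. If $|E|$ is small enough, then $|E|\le\gamma_k$ and the induction hypothesis is preserved.

(ii) Since $L^2(\Omega)\hookrightarrow V^\star$, there is a $K\ge1$, independent of $k$, with $\|\chi_{D'}/|D'|\|_{V^\star}<K$. Take $\phi$ from Lemma 4.4. Let $r=\kappa h$, where $\kappa\le1/4$ is fixed so that $|E|\le C\kappa^d$ is small enough. As $h\to0$, the density $\rho$ converges to $\chi_{D'}/|D'|$ weakly in $L^2(\Omega)$, and hence strongly in $V^\star$. Fix $h$ with $\|\rho\|_{V^\star}\le K$. Finally, choose $\lambda$ so small that
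$$b_k\le|E|/2\qquad\text{and}\qquad\|Ab_k\|_{L^\infty}\le2^{-k}\varepsilon.$$
Since $|\{0<b_k<t\}|=o(t)$, the function $b_k$ is a $\gamma_k$-bump. Moreover, $\sum_k\|b_k\|<\infty$. Lemma 3.6 applies, and $f=q+\sum_kAb_k$ satisfies $\|f\|_{L^\infty}\le1+\varepsilon$.

(iii) Here $d>2s$. We use the critical radius $r=h^{d/(d-2s)}$, as in [Cioranescu and Murat, 1982]. Then $r\le h/4$ for small $h$, and $|E|\le Cr^{2s}\to0$. Furthermore, for small $h$,
$$\|\rho\|_{V^\star}^2\le\int\rho\,(\Gamma*\rho)\,\mathrm dx\le\sup_E\,\Gamma*\rho\le Ch^d\Big(r^{2s-d}+\sum_{i\in\mathbb Z^d,\ 0<|hi|\le\operatorname{diam}D}|hi|^{2s-d}\Big)\le K^2,$$
where $K\ge1$ depends only on $D$, $d$ and $s$.

Choose $\phi\in C_c^\infty(B_2)$ with $\{\phi>0\}=B_1$, $\phi\le1/2$, and $|\nabla\phi|=\Lambda>d/\gamma_k$ on $\partial B_1$. Set $\lambda:=|E|$. Then $b_k\le|E|/2$ and $|\{0<b_k<t\}|/t\to d/\Lambda$. Hence $b_k$ is a $\gamma_k$-bump for all small $h$. Since $\lambda\le Cr^{2s}$,
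$$|Ab_k|\le C_\phi\sum_{x\in I}\Big(1+\frac{|\cdot-x|}r\Big)^{-d-2s}.$$
As $h\to0$, the right-hand side stays bounded in $L^\infty$ and tends to zero in $L^1$. We may therefore fix $h$ with $\|Ab_k\|_{L^{k+1}(\Omega)}\le2^{-k}$. Then $\sum_kAb_k$ converges absolutely in $L^p(\Omega)$ for every $p<\infty$. In particular, $\sum_k\|b_k\|<\infty$, and Lemma 3.6 applies. ∎

## 5 Conclusion

We close with two remarks on the scope of these results.

First, the loss of polyhedricity does not prevent a general sensitivity analysis. In every regular Dirichlet space, the curvature of $M$ is described by the two measures in (8) whenever it exists, and it can be read off from the response to one positive load. This is useful in optimal control. Even if the loads range over a finite-dimensional affine space, Corollary 3.4 and Fubini's theorem show that the full map $S:V^\star\to V$ is Gâteaux differentiable at almost every load, provided that the space has one strictly positive direction. At such loads an adjoint equation is available. For $(-\Delta)^s$ with $s>1/2$, the directional derivative is available at every bounded load.

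Second, the obstruction found for frictional contact in [Christof and Wachsmuth, 2017] belongs to the problem and not only to the method. By Theorem 4.1(ii), the scalar Tresca problem can fail to be weakly directionally differentiable at a traction that exceeds the friction bound by an arbitrarily small amount. By Theorem 2.1, the friction functional is not twice epi-differentiable there. The tractions in our example are discontinuous, so it does not rule out positive results for smoother loads. Indeed, $s\le1/2$ is also the range in which the two phases of the unloaded problem are known to separate, see [Allen et al., 2015]. We have not treated such loads, nor vector-valued friction laws.
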